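# The Exact Value of Alpern's Caching Game for Large Real Budgets and Many Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Alpern's Caching Game*, a searcher who can dig a total depth of $k$ has to find all of $d$ treasures buried in $n$ holes. Csóka proved that the value of the game is at most $k^d/\binom{n+d-1}{d}$, and conjectured equality for every real $k\ge 1+\frac2{d-1}$ and $n\ge dk$. The known cases of equality require $k$ to be an integer. We prove equality for all $d\ge2$, all real $k\ge C\log d$ and all $n\ge d(k+C\log d)$, where $C$ is an absolute constant. The bound on $n$ is close to the necessary condition $n\ge d(k-1)+1$.

We also show that the conjectured range of $k$ is too wide: for two treasures and $3<k<\sqrt{10}$, equality fails for every $n$.

## 1 Introduction

Alpern's Caching Game is due to Alpern, Fokkink, Lidbetter and Clayton [1]. The hider (he) buries $d$ treasures in $n$ holes. A hole may contain several treasures, but the depths of the lowest treasures of the holes must add up to at most $1$. The searcher (she) then digs continuously and adaptively, possibly in several holes at once. She wins if she finds every treasure within a total digging of $k$, where the *budget* $k$ is a positive real number. We write $v_A(n,d,k)$ for the value of the game, the supremum of the winning probabilities that she can guarantee.

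For two treasures and $n\le4$, the game was solved in a series of works ending with [3]. The value there is an irregular step function of $k$. Csóka found a general upper bound and suggested that the irregularity disappears for larger parameters.

**Theorem 1.1** (Csóka [2, Theorem 2.37]). *For every real $k$, $v_A(n,d,k)\le k^d/\binom{n+d-1}{d}$.*

**Conjecture 1.2** (Csóka [2], as stated in [5, Conjecture 9]). *Equality holds if $k\ge1+\frac{2}{d-1}$ and $n\ge dk$.*

For integer $k$, Csóka [2] proved this when $d=2$, and Pálvölgyi [5] proved it when $n$ is sufficiently large in terms of $d$ and $k$. Both dig $k$ holes in parallel until a treasure appears, which reduces the problem to the discrete Multiple Caching Game. Jánosik, Miklós, Simon and Zólomy [4, Theorem 4.2] obtained the same value for real $k$ and large $n$ in a discrete game whose queries have size $k$ *in expectation*. This does not carry over to Alpern's game, where the budget must be respected in every play. We know of no earlier case of equality in Theorem 1.1 with non-integer $k$.

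Our main result is the following.

**Theorem 1.3.** *There is an absolute constant $C$ such that for every integer $d\ge2$, every real $k\ge C\log d$ and every integer $n\ge d(k+C\log d)$,*
$$v_A(n,d,k)=\frac{k^d}{\binom{n+d-1}{d}}.$$

**Remark 1.4.** The hider may bury two treasures at the same point, so $v_A(n,d,k)\le v_A(n,d-1,k)$. As in [4, Remark 3.4], equality therefore requires $n\ge d(k-1)+1$. Thus our bound on $n$ is asymptotically sharp when $k/\log d\to\infty$.

Csóka [2, Theorem 2.26] showed that $v_A(n,2,k)=\lfloor k\rfloor/n$ for $k\le n\le 2k-1$. Together with Theorem 1.3, this solves the two-treasure game for every sufficiently large real $k$, apart from a bounded number of values of $n$ for each $k$.

Conjecture 1.2 itself is false.

**Theorem 1.5.** *If $\binom{\lceil k\rceil+d-1}{d}>k^d$, then $v_A(n,d,k)<k^d/\binom{n+d-1}{d}$ for every $n$. In particular, this happens for $d=2$ and $3<k<\sqrt{10}$.*

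We do not determine the exact range of equality, and we leave open whether $\log d$ can be replaced by a constant in Theorem 1.3.

Theorem 1.1 comes from a uniformly random hider, so a matching strategy can waste no digging and has to treat almost all allocations exactly equally. Section 2 separates the choice of holes from the choice of depths. Section 3 shows how to achieve a prescribed distribution of depths, using a few holes that are abandoned at random moments. Section 4 combines these schedules to prove Theorem 1.3, and Section 5 proves Theorem 1.5.

## 2 Search plans

The *gap* of a treasure is its distance from the previous treasure in its hole, or from the surface if there is none. The gaps add up to at most $1$. We assume that they are positive until the end of Section 4. Time is measured by the amount of digging done.

We first let the searcher dig in abstract *slots*, and assign holes to the slots afterwards.

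**Definition 2.1.** A *schedule* with budget $R$ is a finite list of continuous nondecreasing functions $z_i:[0,R]\to[0,1]$ with $\sum_i z_i(t)=t$. Here $z_i(t)$ is the depth of slot $i$ at time $t$. If slot $i$ first reaches depth $y\in(0,1)$ at time $t$, then its *ratio* at $y$ is
$$\rho_i(y)=\frac{R-t}{1-y}.$$
Sums involving $\rho_i(y)$ run over the slots that reach $y$.

A *plan* consists of $d$ rounds, each with its own slots. Suppose that the searcher has found treasures with gaps $g_1,\dots,g_j$ and has time $T$ left. Put $D=1-g_1-\dots-g_j$, and call $R=T/D$ her current *ratio*. She draws a random schedule with budget $R$, whose law may depend on $g_1,\dots,g_j$ and $R$. She follows it, scaled by $D$, until she finds a treasure. If it is in slot $i$ and has gap $yD$, then we call $y$ its *relative gap*, and her new ratio is $\rho_i(y)$.

For a gap vector $\mathbf g$ and a sequence of slots $\mathbf i=(i_1,\dots,i_d)$, let $P(\mathbf i,\mathbf g)$ be the probability that she completes all rounds if, in each round $j$, slot $i_j$ has a treasure at depth $g_j$ and the other slots are empty. Let $\mathbf g^*$ be $\mathbf g$ with its last two coordinates exchanged.

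**Definition 2.2.** Let $0\le\delta<1$. A plan is *$(M,L,\delta)$-balanced* if every round has $M$ *regular* slots, the last round has $L$ further *special* slots, and for every $\mathbf g$,
$$F_1(\mathbf g)=(1-\delta)k^d,\qquad F_2(\mathbf g)+F_2(\mathbf g^*)=2\delta k^d.$$
Here $F_1$ and $F_2$ are the sums of $P(\mathbf i,\mathbf g)$ over the sequences with $i_d$ regular and special, respectively. Slots may be left undug.

For example, if $k$ is an integer, then digging $k$ slots in parallel is $(k,0,0)$-balanced.

The next proof uses Pálvölgyi's idea [5] of returning to the last successful hole with a suitable probability.

**Lemma 2.3.** *If an $(M,L,\delta)$-balanced plan exists and $n\ge d(M+L)\frac{1+\delta}{1-\delta}$, then the searcher can win with probability at least $k^d/\binom{n+d-1}{d}$ against every allocation with positive gaps.*

*Proof.* Take an urn with $n+d-1$ balls, $d$ of them black. Draw $d-1$ balls without replacement, and let $\varepsilon_2,\dots,\varepsilon_d$ indicate the black draws. Each word with $d-s$ ones has probability $\binom ns/\binom{n+d-1}d$. Each draw is black with conditional probability at most $d/n$.

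During the game, the searcher records $\varepsilon_j=1$ if her $j$-th treasure comes from the same hole as the previous one, and $\varepsilon_j=0$ otherwise. She uses the conditional probabilities of the urn given this record.

She first assigns distinct holes to all $dM+L$ slots, uniformly at random. A slot uses its own hole unless it is *lent* to a hole where a treasure has been found, in which case the digging continues from that treasure. In each rule below, the events for different slots are disjoint, and the choice is independent of the schedules.

- In round $j$ with $2\le j\le d-2$, each slot is lent to the hole of the previous treasure with probability $\Pr(\varepsilon_j=1\mid \varepsilon_2,\dots,\varepsilon_{j-1})$.
- After round $d-2$, let $o$ be the hole of the last treasure, and let $a$ be the conditional probability of $\varepsilon_{d-1}=1$. If $d=2$, there is no $o$ and we put $a=0$. Each slot of round $d-1$ and each special slot of round $d$ is lent to $o$ with probability $\alpha=a/(1+\delta)$.
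- Let $q_1$ and $q_0$ be the conditional probabilities of $\varepsilon_d=1$ when $\varepsilon_{d-1}$ is $1$ and $0$. In these two cases, each regular slot of round $d$ is lent to the hole of the previous treasure with probability
$$p_1=\frac{(1+\delta)q_1}{1-\delta}\qquad\text{and}\qquad p_0=\frac{(1-a)q_0}{(1-\alpha)(1-\delta)},$$
respectively. For $d=2$ only $p_0$ is used.

All these probabilities are at most $1/(M+L)$, so the rules can be followed.

Fix an allocation with $s$ nonempty holes, an order of finding its treasures with gap vector $\mathbf g$, and a sequence $\mathbf i$. A hole placed in an unsuccessful slot is never used again. Hence, if slot $i_j$ receives the hole of the $j$-th treasure for every $j$, then no other slot contains an undiscovered treasure. The probability of winning in this order and in these slots is therefore
$$\frac{P(\mathbf i,\mathbf g)}{n(n-1)\cdots(n-s+1)}$$
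times the probability of the required lending decisions.

Call an order *standard* if it empties the holes one after another. There are $s!$ standard orders. For such an order, the decisions in the first $d-2$ rounds contribute the urn probability of $\varepsilon_2,\dots,\varepsilon_{d-2}$. We sum $P(\mathbf i,\mathbf g)$ times the probability of the remaining decisions over $\mathbf i$. There are four cases according to the holes of the last two treasures, where $o,u,u'$ are distinct.

- For $(o,o)$ we get $\alpha p_1F_1=k^daq_1$.
- For $(u,u)$ we get $(1-\alpha)p_0F_1=k^d(1-a)q_0$.
- For $(o,u)$ we get $\alpha\big((1-p_1)F_1+F_2(\mathbf g)\big)$. The nonstandard order with the last two treasures exchanged adds $\alpha F_2(\mathbf g^*)$. The total is $k^da(1-q_1)$.
- For $(u,u')$ we get $(1-\alpha)(1-p_0)F_1+(1-2\alpha)F_2(\mathbf g)$. Exchanging the last two treasures pairs up these orders, and the average over a pair is $k^d(1-a)(1-q_0)$.

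So each standard order accounts for $k^d$ times the urn probability of its word. The winning probability is at least
$$\frac{s!\,k^d}{n(n-1)\cdots(n-s+1)}\cdot\frac{\binom ns}{\binom{n+d-1}{d}}=\frac{k^d}{\binom{n+d-1}d}.\qquad\square$$

## 3 Schedules for a single round

Bounds on derivatives are understood almost everywhere. All our constructions are explicit and depend measurably on their parameters.

### 3.1 Abandoning slots at random

The first two parts of the following lemma are classical identities for stationary point processes. The third part is what lets us work with finitely many holes.

**Lemma 3.1.** *Let $S:[0,\infty)\to[0,1]$ be convex, with $S(0)=1$, $S=0$ on $[a,\infty)$, and finite right derivative $-\lambda$ at $0$. There is a random partition of $[0,\infty)$ into intervals of length at most $a$ such that, for all $y,X>0$:*

1. *the first interval has length at least $y$ with probability $S(y)$;*
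2. *the left endpoints of the other intervals of length at least $y$ have constant intensity $-S'(y-)$;*
3. *at most $2\lambda X+4\lambda a+2$ intervals meet $[0,X]$.*

*Proof.* Write $S(y)=\int(\ell-y)_+\,d\nu(\ell)$, where $\nu$ is the measure on $(0,a]$ with $\nu([y,a])=-S'(y-)$. It has mass $\lambda$ and first moment $1$. Let $Q$ be the quantile function of $\nu/\lambda$, and let $q=\lceil2\lambda a\rceil$. For $0<u<1$ put
$$\ell_j(u)=Q\Big(\frac{j-1+u}{q}\Big)\quad(1\le j\le q),\qquad \Lambda(u)=\sum_j\ell_j(u).$$
The mean of $\Lambda$ is $q/\lambda$. Since $Q$ is monotone, $\Lambda$ varies by at most $a$, so $\Lambda\ge q/(2\lambda)$.

Choose $u$ with density $\lambda\Lambda(u)/q$. Tile the line periodically with the lengths $\ell_1(u),\dots,\ell_q(u)$, and shift the tiling uniformly over a period. The pairs (left endpoint, length) have intensity $dx\,d\nu$, so the restriction to $[0,\infty)$ satisfies 1 and 2. At most $q(X/\Lambda+2)$ tiles meet $[0,X]$, which gives 3. $\square$

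A *chain* is a sequence of slots dug one after another, where the $j$-th slot is abandoned at the length of the $j$-th interval. Give the weight $w(x)\ge0$ to the moment when the total digging of the chain is $x$, and put $\Omega(y)=\int_y^\infty w$. By Lemma 3.1, the expected total weight of the moments when a slot of the chain reaches depth $y$ is
$$S(y)w(y)-S'(y-)\Omega(y)=-(S\Omega)'(y-).\tag{1}$$
To make this equal to a prescribed function $h$, we take $S=H/\Omega$, where $H(y)=\int_y^\infty h$. We then need $H(0)=\Omega(0)$ and the convexity of $S$, which we check using
$$\Omega S''=-h'-\frac{2hw}{\Omega}+\frac{Hw'}{\Omega}+\frac{2Hw^2}{\Omega^2}.\tag{2}$$

### 3.2 The last round

**Lemma 3.2.** *For every $A\ge5$ there is a constant $C_1$ with the following property. Let $R\ge C_1$, and let $e$ be a Lipschitz function on $[0,1]$ with $\int e=0$ and $5\le-e'\le A$. Then there is a random schedule with budget $R$ in which the expected number of slots reaching $u$ is $R+e(u)$ for every $u\in(0,1]$. It always has at most $R+C_1$ slots, and at least $R-C_1$ of them reach depth $1$.*

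*Proof.* Choose $G\in[A+2,A+3)$ such that $R-G$ is an integer. Dig $R-G$ slots to depth $1$, and spend the remaining $G$ on a chain.

Take $w=1$ on $[0,G]$ and $h=G+e>0$ on $[0,1]$, both zero elsewhere. Then $H(0)=\Omega(0)=G$, and (2) gives
$$\Omega S''\ge5-\frac{2(G+A)}{G-1}\ge0\quad\text{on }[0,1].$$
Also $S(1)=0$ and $S'(1-)\le0$, so $S$ stays convex when extended by zero. Finally, $\lambda\le h(0)/G\le2$. The statement follows from (1) and Lemma 3.1. $\square$

### 3.3 The earlier rounds

With $m$ treasures left, a position with ratio $R$ should be worth $R^m$. The next lemma distributes this worth over the possible depths of the next treasure in a prescribed way.

**Lemma 3.3.** *For every $A\ge1$ there is a constant $C_1$ with the following property. Let $m\ge2$ be an integer, let $R\ge C_1$, and let $f$ be an $(A/R)$-Lipschitz function on $[0,1]$ with $m\int_0^1f(y)(1-y)^{m-1}dy=1$. Then there is a random schedule with budget $R$ and at most $R+C_1\log m$ slots such that, for every $0<y<1$:*

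*(a) $\mathbb E\sum_i\rho_i(y)^{m-1}=R^mf(y)$;*

*(b) every ratio $\rho_i(y)$ is at most $R+C_1/m$;*

*(c) the ratios $\rho_i(y)$ have intensity at most $C_1m/R$ on $[0,R)$;*

*(d) if $m=2$, then the expected number of non-integer ratios $\rho_i(y)$ is at most $5R(1-y)$, and all ratios are at least $R$ when $y\ge3/4$.*

*Proof.* We choose $G_0$ large in terms of $A$, then $m_0>2$ large in terms of $G_0$, and finally $C_1$ large. Put $p=m-1$, and choose $G\in[G_0,G_0+1)$ such that $J=R-G$ is an integer. We use the rescaled time $\sigma=t/R$. The schedule consists of some late slots, $J$ main slots and a chain.

**Late slots.** These serve to keep the chain short, and we use them only if $m\ge m_0$. Let $s=2(\log m)/m$, and let $\sigma_1$ be uniform on $[s,2s]$. Take $N=\lceil2G\rceil$ slots, each of depth $\frac GN(\sigma-\sigma_1)_+$ at time $\sigma$. They reach only depths $y\le1/2$, with ratio $R\xi(y)$, where
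$$\xi(y)=\frac{(1-\sigma_1-Ny/G)_+}{1-y}\le1-s,\qquad|\xi'|\le12.$$
Their contribution to (a) is $R^p\psi(y)$, where $\psi=N\,\mathbb E\xi^p$. Both $\psi$ and $|\psi'|$ are at most $12Np(1-s)^{p-1}$, which is at most $1$ by the choice of $m_0$. For $m<m_0$ put $\psi=0$.

Let $\theta=Rf-\psi$. The function $f$ takes the value $1$ somewhere, so
$$|\theta-R|\le A+1,\qquad|\theta'|\le A+1.$$
Give time $\sigma$ the weight $(1-\sigma)^p$. Then (a) says that the moments when the remaining slots reach $y$ must have expected total weight $\theta(y)(1-y)^p$.

**Main slots.** At first, each main slot and the chain receive equal shares of the digging. The main slots then have ratio $Rr_0(y)$, where
$$r_0(y)=\frac{1-(J+1)y/R}{1-y}=1+\frac{G-1}{R}\cdot\frac{y}{1-y}.$$
Let $\varphi=\theta-Jr_0^p$. As long as $\varphi\ge0$, we have $J\le Jr_0^{p-1}\le R+A+1$ and
$$-\varphi'(y)=\frac{p(G-1)}{(1-y)^2}\cdot\frac{Jr_0^{p-1}}{R}-\theta'(y).$$
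So both $\varphi(0)/G$ and $-\varphi'(y)(1-y)^2/(Gp)$ lie in $[0.99,1.01]$. Integrating, we see that $\varphi$ has a first zero $y_0$, with
$$0.98\le\frac{py_0}{1-y_0}\le1.03,\qquad\text{and hence}\qquad\frac{0.9}m\le y_0\le\frac{1.1}m.\tag{3}$$

From depth $y_0$ on, the main slots follow the ratio $\rho(y)=R(\theta(y)/J)^{1/p}$, which gives them exactly the required weight. That is, they reach $y$ at time $\sigma(y)=1-(1-y)\rho(y)/R$. The bounds on $\theta$ give
$$\frac G{2p}\le\rho-R\le\frac{2G}p,\qquad|\rho'|\le\frac{2(A+1)}p.$$
Since $R\sigma'=\rho-(1-y)\rho'$, it follows that
$$R\le\rho(y)\le R+\frac{3G}p,\qquad1\le\sigma'(y)\le1+\frac{3G}{Rp}\qquad(y\ge y_0).\tag{4}$$

**Rounding for $m=2$.** In this case we modify $\rho$ on $[2/3,1)$. Let $U$ be uniform on $[0,1]$, and let $\tilde\rho(y)$ be the average of $\lfloor\rho(y)+U+v\rfloor$ over $|v|\le(1-y)/2$. Then $\mathbb E\tilde\rho=\rho$ and $|\tilde\rho-\rho|\le1$.

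The number $\tilde\rho(y)$ is an integer unless $\rho(y)+U$ is within $(1-y)/2$ of an integer $j$. This event has probability $1-y$, and on it
$$\tilde\rho(y)=j-\frac12+\frac{\rho(y)+U-j}{1-y}.$$
Hence $(1-y)|\tilde\rho'|\le|\rho'|+\frac12$.

Let $\chi$ be $0$ up to $2/3$, be $1$ from $3/4$ on, and be linear in between. We replace $\rho$ by $\hat\rho=\rho+\chi(\tilde\rho-\rho)$. As $(1-y)|\hat\rho'|\le2A+7$, the bounds (4) remain true. As $p=1$, the expected weight is unchanged. The new ratio is a non-integer with probability at most $4(1-y)$.

**The chain.** The chain receives all the remaining digging. Let $x(\sigma)$ be its total at time $\sigma$. Until the main slots reach $y_0$, it equals their depth, and the late slots have not started. Afterwards, by (4), the main slots leave a digging rate between $G$ and $G+3G/p$, of which the late slots use either $0$ or $G$. Therefore $0\le x'\le4G$. Moreover, $x(1)=G$ if $m<m_0$, and $x(1)=G\sigma_1$ otherwise.

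Let $w(x)$ be the expected weight of the time when the chain has first dug a total of $x$, counting zero if this never happens. On $[0,y_0]$ we have $w(x)=(1-(J+1)x/R)^p$, so $w\le1$ and $|w'|\le m$ there.

The weight still missing at depth $y$ is
$$h(y)=(1-y)^p\varphi(y)\quad\text{for }y\le y_0,\qquad h(y)=0\quad\text{for }y>y_0.$$
The total weight of all digging is
$$R\int_0^1(1-\sigma)^p\,d\sigma=\frac Rm=\int_0^1Rf(y)(1-y)^p\,dy.$$
In expectation, the late and main slots account for all of this except $\int h$. Hence $\Omega(0)=H(0)$.

By (3), we have $(1-y)^p\ge e^{-1.03}$ on $[0,y_0]$. On this interval we get, in turn,
$$h\le2G,\qquad-h'\ge\frac{Gm}6,\qquad H(0)\ge\frac{Gm}{6}\cdot\frac{y_0^2}2\ge\frac G{15m},\qquad\Omega\ge H(0)-y_0\ge\frac{H(0)}2.$$
So (2) gives $\Omega S''\ge Gm/6-120m-2m>0$. Both $S$ and $S'$ vanish at $y_0$, so $S$ extended by zero is convex. Also $\lambda\le h(0)/H(0)\le30m$.

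Cut the chain according to Lemma 3.1, independently of $\sigma_1$ and $U$. Then (1) proves (a). The chain has at most $2\lambda x(1)+4\lambda y_0+2=O(\log m)$ slots, where the constant depends only on $A$.

**The other properties.** The late slots have ratio at most $R$. The main slots have ratio in $[R,R+3G/p]$, by (4) and the monotonicity of $r_0$. No slot of the chain reaches a depth before the main slots do. This proves (b).

The first slot of the chain has ratio $Rr_0(y)\ge R$. The times when its other slots reach $y$ have intensity at most $4G\lambda$, and for the late slots the intensity is at most $N/s$. Both are $O(m)$, and the map $\sigma\mapsto R(1-\sigma)/(1-y)$ stretches by a factor of at least $R$. This proves (c).

If $m=2$, then the chain has $O(1)$ slots, and they reach only depths $y\le0.55$. Together with the rounding step, this proves (d). $\square$

## 4 A balanced plan for real $k$

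We cannot simply iterate Lemma 3.3, because a treasure found in the chain or in a late slot may leave the searcher with a very small ratio. We let her play naively in such positions and correct the error in the other positions with the same gaps.

Let $C_1\ge1$ be valid in Lemmas 3.2 and 3.3 for $A=4000$. Put
$$\kappa=\lceil2C_1(1+\log d)\rceil,\qquad b=2\kappa,\qquad c=\frac{1000}k,$$
and assume that $k\ge C_2\kappa$, where $C_2$ is a sufficiently large absolute constant.

Call a ratio *high* if it is at least $\kappa$, and *low* otherwise. At a low ratio $R$, the searcher digs $b$ slots in parallel. She reaches only relative depths $y\le1/2$, and her new ratio $(R-by)/(1-y)$ is low again.

Fix the gaps $g_1,\dots,g_{d-m}$. For a set $I$ of ratios, let $\mu_m(I)$ be the probability of finding these treasures and then having a ratio in $I$, summed over all slot sequences $i_1,\dots,i_{d-m}$. Thus $\mu_d$ is the unit mass at $k$. If the next relative gap is $y$, then
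$$\mu_{m-1}(I)=\int\mathbb E\,\#\{i:\rho_i(y)\in I\}\,d\mu_m(R).$$
The measure $\mu_m$ is determined by the plan and the gaps found so far, so the searcher may use it to choose her next schedule.

### 4.1 The first $d-1$ rounds

**Lemma 4.1.** *At high ratios, the first $d-1$ rounds can be played with schedules from Lemma 3.3 so that the following hold for $1\le m\le d$ and all gaps.*

1. *If $m\ge2$, then $\int R^md\mu_m=k^d$. Also $\int R\,d\mu_1=k^d\big(1+c\frac{3y-1}2\big)$, where $y$ is the relative gap in round $d-1$.*
2. *On the support of $\mu_m$ we have $R\le k+C_1\sum_{j=m+1}^d\frac1j\le k+\kappa\le2k$.*
3. *The high ratios have $\mu_m$-measure at most $4^mk^{d-m}$.*
4. *On the low ratios, $\mu_m$ has a density bounded by a number $\beta_m$ with $4b^{m+1}\beta_m\le2^{-m}k^{d-1}$.*

*Proof.* These hold for $m=d$. Suppose that they hold down to some $m\ge2$. We define the next round and prove them for $m-1$.

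The low ratios contribute
$$B(y)=\int_{\rm low}b\left(\frac{(R-by)_+}{1-y}\right)^{m-1}d\mu_m(R)$$
to the $(m-1)$-st moment of $\mu_{m-1}$. This vanishes for $y\ge1/2$. By 4,
$$|B'|\le4b^2\kappa^{m-1}\beta_m\le2^{-m}k^{d-1},$$
and so $B$ satisfies the same bound. Since $m\int_0^1B(y)(1-y)^{m-1}dy=\int_{\rm low}R^md\mu_m$, we get
$$W:=\int_{\rm high}R^m\,d\mu_m\ge\Big(1-\frac{2^{-m}}k\Big)k^d.$$

Let $\tau(y)=1$ if $m\ge3$, and $\tau(y)=1+c\frac{3y-1}2$ if $m=2$. In both cases $m\int_0^1\tau(y)(1-y)^{m-1}dy=1$. Therefore
$$f=\frac{k^d\tau-B}{W}$$
has the normalization required in Lemma 3.3. Its Lipschitz constant is at most $2c\le A/R$. At every high ratio, the searcher uses the schedule for this $f$. Statements 1 and 2 follow from (a) and (b).

Note that $f\le f_m$, where $f_m=(1-2^{-m}/k)^{-1}$ for $m\ge3$ and $f_2=(1+c)(1-\frac1{4k})^{-1}$. These numbers satisfy $\prod_{j\ge2}f_j\le2$.

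For 3, put $\gamma=m-1$. Consider a high ratio $R$ in a round with $j>\gamma$ treasures left. For $\rho\ge R$ we have $\rho^{j-1-\gamma}\le R^{-\gamma}\rho^{j-1}$. So (a) and (c) give
$$\mathbb E\sum_i\rho_i^{j-1-\gamma}\le f_jR^{j-\gamma}+\frac{C_1j}R\int_0^R\big(\rho^{j-1-\gamma}-R^{-\gamma}\rho^{j-1}\big)d\rho\le f_jR^{j-\gamma}\Big(1+\frac{C_1\gamma}{\kappa(j-\gamma)}\Big).$$
High ratios arise only from high ratios. Applying this inequality for $j=d,\dots,\gamma+1$, we obtain
$$\mu_\gamma({\rm high})\le2k^{d-\gamma}\exp\Big(\frac{C_1\gamma(1+\log d)}\kappa\Big)\le2e^{\gamma/2}k^{d-\gamma}\le4^\gamma k^{d-\gamma}.$$

For 4, a round played at low ratios multiplies the density bound by at most $b$. By (c) and 3, the high ratios add at most $(C_1m/\kappa)4^mk^{d-m}$ to it. Hence
$$4b^m\beta_{m-1}\le2^{-m}k^{d-1}+32C_1m\Big(\frac8{C_2}\Big)^{m-1}k^{d-1}\le2^{1-m}k^{d-1}.$$
The last inequality holds for all $m\ge2$ if $C_2$ is large enough. $\square$

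### 4.2 Completing the plan

In the last round, the number of slots reaching a depth can only decrease with the depth, and at a non-integer ratio it cannot stay constant. We therefore aim at a function that decreases in $g_d$ and increases equally in $g_{d-1}$.

**Lemma 4.2.** *If $k\ge C_2\kappa$, then there is an $(M,L,\delta)$-balanced plan with $M=k+O(\log d)$, $L=O(\log d)$ and $\delta=O(1/k)$, where the constants are absolute.*

*Proof.* Play the first $d-1$ rounds as in Lemma 4.1. Let $y$ and $u$ be the last two relative gaps. We will arrange that
$$\sum_{\mathbf i}P(\mathbf i,\mathbf g)=k^d\big(1+c(y-(1-y)u)\big)=k^d\Big(1+c\,\frac{g_{d-1}-g_d}{1-g_1-\dots-g_{d-2}}\Big).\tag{5}$$
By part 1 of Lemma 4.1, the integral of this target over $u\in[0,1]$ is $\int R\,d\mu_1$.

Put $Z_0=(1-y)k^{d-1}$. The low ratios contribute $B(u)=b\,\mu_1([bu,\kappa))$ to the left side of (5). By part 4, $0\le-B'\le k^{d-1}$. If $y\ge3/4$, then there are no low ratios, by (d). So in all cases $0\le-B'\le4Z_0$.

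We have $\int B=\int_{\rm low}R\,d\mu_1\le k^{d-1}$. Hence the function
$$E(u)=k^d\big(1+c(y-(1-y)u)\big)-B(u)-\int_{\rm high}R\,d\mu_1$$
has integral zero, and $996Z_0\le-E'\le1000Z_0$. We also obtain
$$(1-c)k^d\le\int_{\rm high}R\,d\mu_1\le(1+c)k^d.\tag{6}$$

By (6) and $R\le 2k$, the high ratios have measure at least $k^{d-1}/4\ge Z_0/4$. By (d) and part 3 for $m=2$, the high non-integer ratios have measure at most
$$5\cdot2k(1-y)\cdot16k^{d-2}=160Z_0.$$
Declare every high non-integer ratio *active*. Declare each high integer ratio active with a common probability, chosen so that the total active measure $Z$ lies in $[Z_0/4,160Z_0]$. Then $e=E/Z$ satisfies $5\le-e'\le4000$.

At an active ratio, the searcher uses Lemma 3.2 with this $e$. At any other high ratio $R$, she digs $R$ slots to depth $1$. This gives (5).

It remains to choose the regular slots. At a high ratio $R$, at least $J(R)=\lceil R-C_1\rceil$ slots reach depth $1$. Let $V=\int_{\rm high}J(R)\,d\mu_1$ and $\delta=c+4C_1/k$. By (6) and part 3,
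$$(1-\delta)k^d\le V\le(1+c)k^d.$$
So $\zeta=(1-\delta)k^d/V$ lies in $[1-\delta-c,1]$. The searcher declares $\lfloor\zeta J(R)\rfloor$ or $\lceil\zeta J(R)\rceil$ of these slots regular, with mean $\zeta J(R)$. Every other slot used in the last round is special.

Now $F_1=\zeta V=(1-\delta)k^d$, and (5) gives $F_2(\mathbf g)+F_2(\mathbf g^*)=2\delta k^d$. There are $O(1)$ special slots at a high ratio and $b$ at a low one. No round needs more than $k+\kappa+C_1\log d$ regular slots. $\square$

*Proof of Theorem 1.3.* The upper bound is Theorem 1.1. The plan of Lemma 4.2 satisfies
$$(M+L)\frac{1+\delta}{1-\delta}=k+O(\log d).$$
So for large enough $C$, Lemma 2.3 gives the lower bound against all allocations with positive gaps. After enlarging $C$, the same holds for all budgets slightly smaller than $k$.

To allow zero gaps, let the searcher imagine an extra layer of thickness $\eta$ at the surface and below each treasure. The imagined gaps are positive and add up to at most $1+d\eta$. She plays her strategy for the budget $k/(1+d\eta)$, scaled by $1+d\eta$. Her actual digging is at most $k$, and she wins with probability at least $(1+d\eta)^{-d}k^d/\binom{n+d-1}d$. Letting $\eta\to0$ finishes the proof. $\square$

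## 5 An obstruction for small budgets

For some budgets, the searcher cannot avoid doing too well against very shallow allocations, so the hider gains by leaving them out. The proof refines Csóka's counting argument [2, Theorem 2.29].

*Proof of Theorem 1.5.* Put $K=\lceil k\rceil-1$ and $Q=\binom{K+d}d>k^d$. Fix
$$0<\epsilon<\min\Big\{\frac1{2d},\frac{k-K}{n+d}\Big\}.$$
Let $N$ be large, measure depths in units of $1/N$, and put $t=\lfloor\epsilon N\rfloor$ and $B=\lfloor kN\rfloor$. Call an allocation *shallow* if all its gaps are at most $t$. The hider chooses uniformly among the
$$\binom{n+d-1}d\left(\binom Nd-t^d\right)$$
allocations with positive integer gaps that are not shallow.

Against him, a deterministic searcher makes at most $B$ steps. Each step deepens a hole by one unit and receives the answer yes or no. Allow arbitrarily deep holes, and extend her strategy to all answer sequences, stopping only after $B$ steps or $d$ yes answers. Each $d$-subset of the steps, taken as the yes answers, determines one allocation, possibly an illegal one. Every allocation that she wins against arises in this way. We show that at least $Qt^d$ subsets give shallow or illegal allocations.

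Divide each hole into blocks of $N$ units, and call the first $t$ units of each block *cheap*. After a yes answer, delete the block containing it and the blocks below it, and start new blocks directly under the treasure. If all yes answers occur at cheap units, then every gap is at most $t$ or greater than $N$, so the allocation is shallow or illegal.

Consider a position in which all yes answers so far were cheap and $m$ treasures are missing. List the number of undug cheap units of every block. Let $\Phi$ be the $m$-th elementary symmetric polynomial $e_m$ of the $K+m$ smallest entries. We claim that there are at least $\Phi$ continuations with $m$ further cheap yes answers. This is clear for $m=0$. For $m\ge1$, we use induction on the number of steps left.

- Suppose that no steps are left. At most $(n+d)t$ units were dug in deleted blocks and in blocks with nonzero entry. Since $B>KN+(n+d)t$ for large $N$, at least $K+1$ entries are zero. So $\Phi=0$.
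- Suppose that the next unit is cheap and its block's entry $z$ can be counted among the $K+m$ smallest. Let $\mathbf z$ denote the other $K+m-1$ of them. The two possible answers give at least $e_m(\mathbf z,z-1)+e_{m-1}(\mathbf z)=\Phi$ continuations.
- In every other case, the answer no leaves $\Phi$ unchanged.

Initially $\Phi=Qt^d$. Hence
$$\binom{n+d-1}d\,v_A(n,d,k)\le\lim_{N\to\infty}\frac{\binom Bd-Qt^d}{\binom Nd-t^d}=\frac{k^d-Q\,d!\,\epsilon^d}{1-d!\,\epsilon^d}<k^d.\qquad\square$$
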